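\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Reflected three-operator splitting algorithms for monotone sums: counterexamples and exact exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qin, Gibali, Zhang and Tang recently proposed three reflected splitting algorithms with momentum for the inclusion $0\in Ax+Bx+Cx$, where $A$ is maximally monotone, $B$ is monotone and $\mu$-Lipschitz, and $C$ is $1/\beta$-cocoercive. We study these algorithms when only $A+B$, rather than $B$, is required to be monotone. The first is known to tolerate this change. For each of the other two and every constant step size $\gamma$, we construct a strongly monotone problem in the plane, and an admissible kernel, for which the iterates diverge exponentially. For the semi-reflected-forward-backward algorithm without momentum and $\gamma<2/(4\mu+\beta)$, we determine the exact worst case. In infinite dimension the iterates can grow like $k^{q/2}$ and the residual can decay as slowly as $k^{-(1-q)/2}$, where
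\[
q=\frac{1-\sqrt{1-\vartheta^2}}{1+\sqrt{1-\vartheta^2}},\qquad \vartheta=\frac{4\gamma\mu}{2-\gamma\beta}.
\]
Both orders are attained by one variational inequality whose operator is monotone on the feasible set, and we prove matching upper bounds. In finite dimension, the same algorithm converges throughout this range of step sizes.
\end{abstract}

\noindent{\bf Keywords:} Monotone inclusion; Semi-reflected-forward-backward splitting; Projected reflected gradient method; Outer reflected forward-backward splitting; Momentum; Lower bound.

\noindent{\bf AMS Subject Classification:} 47H05, 47J25, 65K15

\section{Introduction}

Splitting algorithms treat the terms of a monotone inclusion one at a time, and their convergence theorems usually require every term to be monotone. A monotone problem need not have this form. In a variational inequality, the operator may be monotone only on the feasible set. For example, the saddle operator of a Lagrangian with nonlinear convex constraints is in general monotone only where the multipliers are nonnegative. We therefore consider the following problem.

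\medskip
\noindent{\bf Problem.} Let $\HH$ be a real Hilbert space. Suppose that $A:\HH\to2^{\HH}$ is maximally monotone, $B:\HH\to\HH$ is $\mu$-Lipschitz, $C:\HH\to\HH$ is $\beta^{-1}$-cocoercive, and \emph{the sum $A+B$ is monotone}. Assuming that a solution exists, find $x\in\HH$ with
\begin{equation}\label{ABC}
0\in Ax+Bx+Cx .
\end{equation}

When $B$ itself is monotone, three algorithms solve \eqref{ABC} with one evaluation of $B$, of $C$ and of the resolvent $J_{\gamma A}=(\Id+\gamma A)^{-1}$ per iteration. The semi-forward-reflected-backward splitting (SFRBS) algorithm of Malitsky and Tam \cite{MT},
\begin{equation}\label{SFRBS}
x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}-\gamma Cx_k),
\end{equation}
converges weakly for $0<\gamma<\bar\gamma:=2/(4\mu+\beta)$. The semi-reflected-forward-backward splitting (SRFBS) algorithm of Cevher and V\~u \cite{CV} reflects the argument of $B$ instead of its values:
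\begin{equation}\label{SRFBS}
y_k=2x_k-x_{k-1},\qquad x_{k+1}=J_{\gamma A}(x_k-\gamma By_k-\gamma Cx_k).
\end{equation}
It coincides with \eqref{SFRBS} when $B$ is affine. When $C=0$ and $A$ is a normal cone, it is Malitsky's projected reflected gradient method \cite{Mal}. Finally, Yu, Zong and Tang \cite{YZT} extended the shadow Douglas--Rachford method \cite{CMT} to the outer reflected forward-backward splitting (ORFBS) algorithm
\begin{equation}\label{ORFBS}
x_{k+1}=J_{\gamma A}(x_k-\gamma Bx_k-\gamma Cx_k)-\gamma(Bx_k-Bx_{k-1}).
\end{equation}

For $C=0$ and $B$ monotone on the whole space, \eqref{SRFBS} converges weakly if $\gamma\mu<\sqrt2-1$ \cite{Mal,CV}. In this range its residual is $O(k^{-1/2})$; see Cai and Zheng \cite{CZ} for variational inequalities and \cite{TD} for inclusions. Shehu \cite{Shehu} recently showed by a linear example that \eqref{SFRBS} and \eqref{SRFBS} can fail once $\gamma\mu\ge1/2$. Chang, Li and Yang \cite{CLY} report that the bound $1/2$ has been reached for projections, and ask whether it holds for the proximal version of \eqref{SRFBS} in $\mathbb R^d$.

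For some algorithms a monotone sum is known to suffice. Giselsson and Moursi \cite{GM} obtained results of this kind for forward-backward splitting. Morin, Banert and Giselsson \cite{MBG} did so for \eqref{SFRBS}, by absorbing $B$ into the kernel of a nonlinear resolvent with a momentum correction. Qin, Gibali, Zhang and Tang \cite{QGZT} then added such kernels and corrections to all three algorithms \eqref{SFRBS}--\eqref{ORFBS}. In their four-operator special cases, the Lipschitz operator placed in the kernel only needs to have a maximally monotone sum with the set-valued term. The reflected operator $B$, on the other hand, is assumed monotone in all their theorems.

We ask whether this last assumption can be relaxed in the same way. For their first algorithm it can, as a direct consequence of \cite{MBG}. Our contributions concern the other two. Step sizes are constant throughout.
\begin{itemize}
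\item[(i)] For $0<\gamma<\bar\gamma$, we determine the worst case of \eqref{SRFBS} on problem \eqref{ABC} in infinite dimension, up to constant factors. With $q$ as in the abstract, the iterates grow like $k^{q/2}$ and the residual decays like $k^{-(1-q)/2}$ (Theorems \ref{upper} and \ref{lower}). In particular, for every step size, the projected reflected gradient method has unbounded iterates on some solvable variational inequality in $\ell^2$ whose operator is Lipschitz everywhere and monotone on the feasible set.
\item[(ii)] In finite dimension, \eqref{SRFBS} converges on problem \eqref{ABC} for all $0<\gamma<\bar\gamma$, and this range is optimal in dimension at least two (Theorem \ref{finite}). For a globally Lipschitz operator, this covers the range asked about in \cite{CLY}.
\item[(iii)] For every step size, the second and third algorithms of \cite{QGZT} can diverge exponentially in $\mathbb R^2$, even when $A$ and $A+B$ are strongly monotone (Theorems \ref{momentum} and \ref{outer}). For the second, a fixed kernel with arbitrarily small nonlinearity suffices. For the third, the standard kernel and linear operators suffice.
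\end{itemize}

Section 2 collects notation and auxiliary facts. Section 3 treats the three algorithms in turn, and Section 4 concludes.

\section{Preliminaries}

We write $\zer(A)$ for the set of zeros of $A$. The normal cone of a nonempty closed convex set $K$ is denoted by $N_K$; its resolvent is the projection onto $K$. The residual of \eqref{ABC} at $x$ is
\[
\res(x)=\inf\{\|u\|:u\in Ax+Bx+Cx\}.
\]
We identify $\mathbb R^2$ with $\mathbb C$, and a complex number with the operator of multiplication by it. The relations $f\lesssim g$ and $f=O(g)$ hide a constant that depends only on $\gamma\mu$ and $\gamma\beta$, unless stated otherwise. We write $f\asymp g$ if $f\lesssim g\lesssim f$. For standard facts on monotone operators we refer to \cite{BC}.

\begin{definition}
Let $\beta\ge0$. An operator $C:\HH\to\HH$ is $\beta^{-1}$-cocoercive if
\[
\|Cx-Cy\|^2\le\beta\ip{Cx-Cy}{x-y},\qquad\forall x,y\in\HH.
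\]
Such an operator is $\beta$-Lipschitz. The value $\beta=0$ covers the case $C=0$.
\end{definition}

\begin{lemma}[{\cite[(3)]{MBG}}]\label{coco}
If $C$ is $\beta^{-1}$-cocoercive, then
\[
\ip{Cx-Cy}{w}\ge-\tfrac\beta4\|w-(x-y)\|^2,\qquad\forall x,y,w\in\HH.
\]
\end{lemma}

\begin{lemma}[Kirszbraun--Valentine \cite{Val}]\label{ext}
Every $L$-Lipschitz map from a subset of $\HH$ to $\HH$ extends to an $L$-Lipschitz map on $\HH$.
\end{lemma}

\begin{lemma}\label{rank}
Let $\dim\HH=d<\infty$. Let $H_0,\dots,H_d$ be linear operators on $\HH$ and $w_0,\dots,w_d$ vectors, all of norm at most one. If $\|H_iw_i\|\ge\alpha>0$ for all $i$ and $\|H_iw_j\|\le\varepsilon$ for all $i<j$, then $\varepsilon\ge(\alpha/3)^{d+1}/d$.
\end{lemma}

\begin{proof}
Take a nontrivial relation $\sum_j\lambda_jw_j=0$. Put $z=\alpha/3\le1/3$ and choose $i$ maximizing $|\lambda_i|z^i$, so that $|\lambda_j|\le|\lambda_i|z^{i-j}$ for all $j$. Applying $H_i$ to the relation gives
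\[
\alpha\le\sum_{j<i}z^{i-j}+\varepsilon\sum_{j>i}z^{i-j}\le\frac\alpha2+\varepsilon dz^{-d}.\qedhere
\]
\end{proof}

\section{Main results and convergence analysis}

We use the following hypotheses. They are weaker than those of \cite{QGZT}, where $B$ is monotone. The linear metric $S$ of \cite{QGZT} is taken to be $\Id$.

\begin{assumption}\label{ass}
Let $\mu>0$ and $\beta\ge0$.
\begin{itemize}
\item[{\rm(i)}] $A:\HH\to2^{\HH}$ is maximally monotone.
\item[{\rm(ii)}] $B:\HH\to\HH$ is $\mu$-Lipschitz, and $A+B$ is monotone.
\item[{\rm(iii)}] $C:\HH\to\HH$ is $\beta^{-1}$-cocoercive.
\item[{\rm(iv)}] $\zer(A+B+C)\ne\emptyset$.
\end{itemize}
\end{assumption}

\subsection{Semi-forward-reflected-backward splitting algorithm}

We first record the known positive result, for comparison. Let $M_k:\HH\to\HH$ be kernels such that $\gamma M_k-\Id$ is $L_k$-Lipschitz with $L_k<1$. With a constant step size, \cite[Algorithm 3.1]{QGZT} reads
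\begin{equation}\label{alg1}
\begin{aligned}
x_{k+1}&=(M_k+A)^{-1}(M_kx_k-2Bx_k+Bx_{k-1}-Cx_k+\gamma^{-1}u_k),\\
u_{k+1}&=(\gamma M_k-\Id)x_{k+1}-(\gamma M_k-\Id)x_k .
\end{aligned}
\end{equation}

\begin{proposition}[a consequence of \cite{MBG}]\label{first}
Let Assumption \ref{ass} hold, and suppose that $1-L_{k-1}-L_k-2\gamma\mu-\gamma\beta/2\ge\epsilon>0$ for all $k\ge1$. Then the sequence generated by \eqref{alg1} converges weakly to a solution of \eqref{ABC}.
\end{proposition}

\begin{proof}
For $0<s<1/\mu$ and $z\in\HH$, the map $x\mapsto J_{sA}(z-sBx)$ is a contraction. Hence $\Id+s(A+B)$ is onto, and $A'=A+B$ is maximally monotone by Minty's theorem. Put $M_k'=M_k-B$ and $u_k'=u_k-\gamma(Bx_k-Bx_{k-1})$. Then \eqref{alg1} is the same iteration for the data $(A',0,C,M_k',u_k')$, with constants $L_k'=L_k+\gamma\mu$. By \cite[Theorem 3.1]{MBG}, this iteration converges weakly to a zero of $A'+C$ whenever $1-L'_{k-1}-L'_k-\gamma\beta/2\ge\epsilon$.
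\end{proof}

\subsection{Semi-reflected-forward-backward splitting algorithm}

Put $\ell=\gamma\mu$ and $h=1-\gamma\beta/2$. The condition $\gamma<\bar\gamma$ is equivalent to $2\ell<h$. When it holds, we define
\begin{equation}\label{par}
\delta=\sqrt{h^2-4\ell^2},\qquad \eta=\frac{h-\delta}2,\qquad b=\frac{h+\delta}2,\qquad q=\frac\eta b .
\end{equation}
Then $\eta+b=h$, $\eta b=\ell^2$ and $0<\eta<\ell<b<1$. The number $q$ is the one in the abstract. It increases continuously from $0$ to $1$ as $\gamma$ runs through $(0,\bar\gamma)$.

\subsubsection{Upper bounds}

Let Assumption \ref{ass} hold, let $0<\gamma<\bar\gamma$, and let $\{x_k\}$ be generated by \eqref{SRFBS} from arbitrary $x_{-1},x_0$. Fix a solution $x^*$ and translate so that $x^*=0$. Put $v_k=x_k-x_{k-1}$ and, for $k\ge1$,
\[
a_k=v_k-v_{k-1}=x_k-y_{k-1},\qquad e_k=\gamma(Bx_k-By_{k-1}),\qquad t_k=e_k-v_k .
\]
Then
\begin{equation}\label{incl}
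t_k-\gamma Cx_{k-1}\in\gamma(A+B)x_k,\qquad \|e_k\|\le\ell\|a_k\|.
\end{equation}
Thus \eqref{SRFBS} is a forward-backward iteration for $A+B$ and $C$, with an error controlled by the second difference of the iterates. The monotonicity of $A+B$ and Lemma \ref{coco} give, for $k,l\ge1$,
\begin{align}
\pi_k:=\ip{t_k}{x_k}+\tfrac{\gamma\beta}4\|v_k\|^2&\ge0,\label{M0}\\
\ip{t_k-t_l}{x_k-x_l}+\tfrac{\gamma\beta}4\|v_k-v_l\|^2&\ge0.\label{M1}
\end{align}
Expanding $\pi_k$, we obtain
\begin{equation}\label{P}
\|x_k\|^2+h\|v_k\|^2+2\pi_k=\|x_{k-1}\|^2+2\ip{e_k}{x_k}.
\end{equation}
For $s\in\{\eta,\ell\}$, define
\[
E_k(s)=\|v_k\|^2-2\ip{e_k}{v_k}+s^{-1}\|e_k\|^2,\qquad E_k=E_k(\eta),\qquad g_k=e_k+\eta a_{k+1}.
\]
Since $s<1$, we have $E_k(s)\asymp\|v_k\|^2+\|e_k\|^2$. This is an energy of the type used in \cite{MT}, applied to the increments. Monotonicity at consecutive iterates, which drives the next lemma, is also used in \cite{CV,CZ,QGZT}.

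\begin{lemma}\label{energy}
For all $k\ge1$,
\begin{equation}\label{En}
E_{k+1}\le E_k-\eta^{-1}\|g_k\|^2,\qquad \sum_{l>k}\|a_l\|^2\lesssim E_k,\qquad \gamma\res(x_k)\lesssim\sqrt{E_k}.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{M1} for the indices $k+1$ and $k$ reads
\[
\|v_{k+1}\|^2+h\|a_{k+1}\|^2\le\|v_k\|^2+2\ip{e_{k+1}-e_k}{v_{k+1}}.
\]
Write $\ip{e_k}{v_{k+1}}=\ip{e_k}{v_k}+\ip{e_k}{a_{k+1}}$, add $s^{-1}\|e_k\|^2$ to both sides, and use $\|e_{k+1}\|\le\ell\|a_{k+1}\|$. This gives
\begin{equation}\label{Es}
E_{k+1}(s)+\Big(h-s-\frac{\ell^2}s\Big)\|a_{k+1}\|^2+\frac1s\|e_k+sa_{k+1}\|^2\le E_k(s).
\end{equation}
The coefficient of $\|a_{k+1}\|^2$ is $0$ for $s=\eta$ and $h-2\ell>0$ for $s=\ell$. The first two claims follow. The third holds because $t_k+\gamma(Cx_k-Cx_{k-1})\in\gamma(A+B+C)x_k$.
\end{proof}

\begin{lemma}\label{growth}
Let $D_k=\|x_k\|^2+kE_k$. Then $D_l\lesssim(l/n)^qD_n$ for all $l\ge n\ge1$.
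\end{lemma}

\begin{proof}
In \eqref{P}, substitute $e_k=g_k-\eta a_{k+1}$ and
$\ip{a_{k+1}}{x_k}=\ip{v_{k+1}}{x_k}-\ip{v_k}{x_{k-1}}-\|v_k\|^2$.
Since $h-2\eta=\delta$, we get
\begin{equation}\label{g1}
\|x_k\|^2+2\eta\ip{v_{k+1}}{x_k}+\delta\|v_k\|^2\le\|x_{k-1}\|^2+2\eta\ip{v_k}{x_{k-1}}+2\ip{g_k}{x_k}.
\end{equation}
On the other hand, \eqref{En} gives
\begin{equation}\label{g2}
\begin{aligned}
E_{k+1}\le E_k-\eta^{-1}\|g_k\|^2&=\|v_k\|^2-2\ip{e_k}{v_{k+1}}-\eta\|a_{k+1}\|^2\\
&=\|v_k\|^2-2\ip{g_k}{v_{k+1}}+\eta(\|v_{k+1}\|^2-\|v_k\|^2).
\end{aligned}
\end{equation}
Put $Q_k=\|x_k\|^2+2\eta\ip{v_{k+1}}{x_k}-\eta\delta\|v_{k+1}\|^2$ and $z_k=x_k-\delta v_{k+1}$. Add $\delta$ times \eqref{g2} to \eqref{g1}, and then use Young's inequality and \eqref{En}:
\[
Q_k-Q_{k-1}+\delta E_{k+1}\le2\ip{g_k}{z_k}\le\frac kq\|g_k\|^2+\frac qk\|z_k\|^2\le bk(E_k-E_{k+1})+\frac qk\|z_k\|^2 .
\]
Since $b-\delta=qb$, the quantity $W_k=Q_k+b(k+1)E_{k+1}$ satisfies
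\begin{equation}\label{W}
W_k\le W_{k-1}+\frac qk\big(\|z_k\|^2+bkE_{k+1}\big).
\end{equation}

Let $V_k=\|x_k\|^2+bkE_{k+1}$. We have $\|v_{k+1}\|^2\lesssim V_k/k$, so both $W_k$ and the bracket in \eqref{W} equal $(1+O(k^{-1/2}))V_k$. Hence there is $k_1$, depending only on $\ell$ and $h$, such that $W_k\asymp V_k$ for $k\ge k_1$ and
\[
W_k\le\big(1+q/k+O(k^{-3/2})\big)W_{k-1},\qquad k>k_1 .
\]
Multiplying these inequalities gives $V_l\lesssim(l/n)^qV_n$ for $l\ge n\ge k_1$. Finally, $D_{k+1}\lesssim V_k\le D_k$ for all $k\ge1$. This transfers the estimate to $D_k$ and also covers the indices below $k_1$.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold and $0<\gamma<\bar\gamma$. Let $x^*$ be a solution of \eqref{ABC}, and put $R=\|x_0-x^*\|+\|x_0-x_{-1}\|$. Then the iterates of \eqref{SRFBS} satisfy
\[
\|x_k-x^*\|\le cR\,k^{q/2},\qquad \res(x_k)\le\frac{cR}\gamma\,k^{-(1-q)/2},\qquad k\ge1,
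\]
where $c$ depends only on $\gamma\mu$ and $\gamma\beta$.
\end{theorem}

\begin{proof}
Since $x^*=J_{\gamma A}(x^*-\gamma Bx^*-\gamma Cx^*)$ and $J_{\gamma A}$ is nonexpansive, we have $\|x_1-x^*\|\lesssim R$. Hence $D_1\lesssim R^2$. Apply Lemma \ref{growth} with $n=1$ and the last estimate in \eqref{En}.
\end{proof}

\begin{remark}\label{strong}
If $A+B$ is $\rho$-strongly monotone, the left side of \eqref{Es} gains the term $2\gamma\rho\|v_{k+1}\|^2$. Then $E_k(\ell)$ decays geometrically. As $\rho\|x_k-x^*\|\le\res(x_k)$, algorithm \eqref{SRFBS} converges $R$-linearly for $0<\gamma<\bar\gamma$ in every Hilbert space.
\end{remark}

\subsubsection{A matching lower bound}

\begin{theorem}\label{lower}
Let $\HH$ be infinite dimensional, and let $\mu>0$, $\beta\ge0$ and $0<\gamma<\bar\gamma$. There exist
\begin{itemize}
\item[{\rm(i)}] a closed convex set $K$ containing $0$, and initial points $x_{-1},x_0\in K$,
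\item[{\rm(ii)}] a $\mu$-Lipschitz operator $B:\HH\to\HH$ that agrees on $K$ with a bounded skew-adjoint linear operator,
\item[{\rm(iii)}] a linear $\beta^{-1}$-cocoercive operator $C$,
\end{itemize}
and a constant $c>0$ with the following properties. For $A=N_K$, Assumption \ref{ass} holds, $0$ solves \eqref{ABC}, and the iterates of \eqref{SRFBS} satisfy
\[
\|x_k\|\ge c\,k^{q/2},\qquad \res(x_k)\ge c\,k^{-(1-q)/2},\qquad k\ge1 .
\]
\end{theorem}

We prescribe the trajectory first and take for $K$ the closed convex hull of the trajectory and the origin. The trajectory is curved, so the reflected points $y_k$ leave $K$, and there we can choose $B$ to push the iterates outward. The general devices have precedents: Lipschitz extension from a prescribed orbit \cite{GL}, convex sets generated by a curve \cite{Hun}, and superpositions of slow rotations \cite{BBNPW}.

Replacing $B,C$ by $\gamma B,\gamma C$, we may assume $\gamma=1$, so that $\mu=\ell$ and $\beta=2(1-h)$. It suffices to work in one separable infinite-dimensional space. Indeed, such a space is isometric to a closed subspace of $\HH$, and $B,C$ can be composed with the projection onto that subspace. We use the complex-valued functions of $\theta\in(0,\theta_0)$, where $\theta_0=\ell/4$, that are square integrable for the real inner product
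\[
\ip fg=\re\int_0^{\theta_0}f(\theta)\overline{g(\theta)}\,\theta^{2q-1}\,d\theta .
\]
Let $T$ and $C$ be the operators of multiplication by
\[
\tau(\theta)=-ihe^{\delta\theta^2/2}\sin\theta,\qquad \chi(\theta)=(1-h)(1-e^{i\theta}).
\]
Then $T$ is skew-adjoint and $\|T\|\le\ell/2$. Since $|\chi|^2=\beta\re\chi$, the operator $C$ is $\beta^{-1}$-cocoercive. For real $t\ge1$, define
\[
X(t)=\varphi(t)\exp\big(t(i\theta-\delta\theta^2/2)\big),\qquad \varphi(t)=t^q\exp(4t^{-1/4})\asymp t^q .
\]
Note that $\varphi'(t)/\varphi(t)=\alpha_t/t$ with $\alpha_t=q-t^{-1/4}$. In this construction we write
\[
x_k=X(k)\quad(k\ge1),\qquad K=\overline{\operatorname{conv}}\,\{0,x_1,x_2,\dots\}.
\]
We define $y_k,v_k,a_k$ from these points as before, and set
\begin{equation}\label{edef}
e_k=v_k+Tx_k+Cx_{k-1}.
\end{equation}
For each fixed integer $m\ge0$,
\begin{equation}\label{mom}
\|\theta^mx_k\|^2=\varphi(k)^2\int_0^{\theta_0}\theta^{2m+2q-1}e^{-\delta k\theta^2}d\theta
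=\frac{\varphi(k)^2\,\Gamma(m+q)}{2(\delta k)^{m+q}}\big(1+O(k^{-1})\big).
\end{equation}
In particular, $\|\theta^mx_k\|\asymp k^{(q-m)/2}$.

\begin{lemma}\label{slack}
For all sufficiently large $k$, we have $\|v_k\|\asymp k^{(q-1)/2}$, $\|a_k\|\asymp k^{(q-2)/2}$, and
\[
\|a_k+\theta^2x_k\|+\|Te_k\|\lesssim k^{(q-3)/2},\qquad \ell^2\|a_k\|^2-\|e_k\|^2\gtrsim k^{q-9/4}.
\]
\end{lemma}

\begin{proof}
Put $w=\exp(-i\theta+\delta\theta^2/2)$ and $\rho_k=\varphi(k-1)/\varphi(k)=1-\alpha_k/k+O(k^{-2})$. Then $x_{k-1}=\rho_kwx_k$, and
\[
1+\tau-(1-\chi)w=1-e^{\delta\theta^2/2}(1-h+h\cos\theta)=\eta\theta^2+O(\theta^4).
\]
Therefore, uniformly in $\theta$,
\begin{align*}
v_k/x_k&=1-\rho_kw=i\theta+O(\theta^2+k^{-1}),\\
a_k/x_k&=(1-\rho_kw)^2+\rho_k(\rho_{k-1}-\rho_k)w^2=-\theta^2+O(\theta^3+\theta k^{-1}+k^{-2}),\\
e_k/x_k&=1+\tau-\rho_k(1-\chi)w=\eta\theta^2+\alpha_k/k+O(\theta^4+\theta k^{-1}+k^{-2}).
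\end{align*}
Together with \eqref{mom} and $\tau=O(\theta)$, these expansions give all the claims but the last. They also give
\[
\frac{k^2\big(\ell^2\|a_k\|^2-\|e_k\|^2\big)}{\|x_k\|^2}
=(\ell^2-\eta^2)\frac{q(q+1)}{\delta^2}-2\alpha_k\frac{\eta q}\delta-\alpha_k^2+O(k^{-1/2}).
\]
By \eqref{par}, $\ell^2-\eta^2=\eta\delta$ and $\eta/\delta=q/(1-q)$. So the right side equals
\[
(q-\alpha_k)\Big(\alpha_k+\frac{q(1+q)}{1-q}\Big)+O(k^{-1/2}).
\]
As $q-\alpha_k=k^{-1/4}$, the last claim follows.
\end{proof}

Next we show that, up to a lower-order term, $-a_k$ is normal to $K$ at $x_k$.

\begin{lemma}\label{normal}
For all sufficiently large $k$, there is $\nu_k\in N_K(x_k)$ with $\|a_k+\nu_k\|\lesssim k^{(q-3)/2}$.
\end{lemma}

\begin{proof}
Set
\[
\nu_k=(\theta^2+is_k\theta)x_k,\qquad s_k=\frac{\delta\|\theta^2x_k\|^2}{2\|\theta x_k\|^2}-\frac{\alpha_k}k=O(k^{-1}).
\]
The norm estimate follows from Lemma \ref{slack} and \eqref{mom}. Since $X'(k)=(\alpha_k/k-\delta\theta^2/2+i\theta)x_k$, the choice of $s_k$ gives $\ip{\nu_k}{X'(k)}=0$. Moreover, $\ip{\nu_k}{x_k}=\|\theta x_k\|^2\asymp k^{q-1}$ is positive. It therefore suffices to prove that
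\[
\Phi_k(u):=\frac{\ip{\nu_k}{X(k+u\sqrt k)}}{\ip{\nu_k}{x_k}}\le1\qquad\text{whenever }k+u\sqrt k\ge1 .
\]
We know that $\Phi_k(0)=1$ and $\Phi_k'(0)=0$. For $t\ge1$,
\begin{equation}\label{osc}
\ip{\nu_k}{X(t)}=\varphi(k)\varphi(t)\int_0^{\theta_0}\big[\theta\cos((t-k)\theta)+s_k\sin((t-k)\theta)\big]\theta^{2q}e^{-\delta(k+t)\theta^2/2}\,d\theta .
\end{equation}

Consider first large $|u|$. For $p\in\{2q,2q+1\}$, the function $f(\theta)=\theta^pe^{-\delta(k+t)\theta^2/2}$ vanishes at $0$, is unimodal, and satisfies $\max f\lesssim(k+t)^{-p/2}$. Integration by parts gives $|\int_0^{\theta_0}f(\theta)e^{i(t-k)\theta}d\theta|\le2\max f/|t-k|$ for $t\neq k$. Since $\varphi(t)\lesssim(k+t)^q$, we obtain
\[
|\ip{\nu_k}{X(t)}|\lesssim k^{q-1/2}/|t-k| .
\]
Thus $|\Phi_k(u)|\le U/|u|$ for a constant $U$ independent of $k$. This settles the case $|u|\ge U$.

For $|u|\le U$, substituting $\theta=\xi/\sqrt k$ in \eqref{osc} gives
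\[
\Phi_k(u)=\frac{\varphi(k+u\sqrt k)}{\varphi(k)}\cdot
\frac{\int_0^{\theta_0\sqrt k}\big[\xi\cos(u\xi)+\sqrt k\,s_k\sin(u\xi)\big]\xi^{2q}e^{-\delta\xi^2(1+u/(2\sqrt k))}d\xi}{\int_0^{\theta_0\sqrt k}\xi^{2q+1}e^{-\delta\xi^2}d\xi}.
\]
The first factor tends to $1$ in $C^2[-U,U]$, and $\sqrt k\,s_k\to0$. For large $k$, the integrand and its first two $u$-derivatives are bounded by a fixed polynomial times $e^{-\delta\xi^2/2}$. By dominated convergence, $\Phi_k$ tends in $C^2[-U,U]$ to
\[
\Phi(u)=\frac{\int_0^\infty\cos(u\xi)\,\xi^{2q+1}e^{-\delta\xi^2}d\xi}{\int_0^\infty\xi^{2q+1}e^{-\delta\xi^2}d\xi}.
\]
This function satisfies $\Phi''(0)<0$ and $\Phi(u)<1$ for $u\ne0$. Hence there is $u_0>0$ such that, for large $k$, $\Phi_k$ is concave on $[-u_0,u_0]$ and smaller than $1$ for $u_0\le|u|\le U$. As $\Phi_k(0)=1$ and $\Phi_k'(0)=0$, we conclude that $\Phi_k\le1$ on $[-U,U]$.
\end{proof}

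\begin{proof}[Proof of Theorem \ref{lower}]
For a large integer $k_0$, prescribe
\begin{equation}\label{Bdef}
Bp=Tp\quad(p\in K),\qquad By_{k-1}=Tx_k-e_k\quad(k\ge k_0).
\end{equation}
We check that this defines an $\ell$-Lipschitz map. For two points of $K$ this follows from $\|T\|\le\ell/2$.

Let $p\in K$, $k\ge k_0$ and $z=p-x_k$. Then $p-y_{k-1}=z+a_k$, and the prescribed values differ by $Tz+e_k$. Using $\ip z{\nu_k}\le0$, $T^*=-T$ and Lemmas \ref{slack} and \ref{normal}, we find
\begin{align*}
\ell^2\|z+a_k\|^2-\|Tz+e_k\|^2
&\ge\tfrac34\ell^2\|z\|^2+2\ip z{\ell^2(a_k+\nu_k)+Te_k}+\ell^2\|a_k\|^2-\|e_k\|^2\\
&\ge\ell^2\|a_k\|^2-\|e_k\|^2-O(k^{q-3})>0,
\end{align*}
provided that $k_0$ is large. In particular, $y_{k-1}\notin K$.

Now let $j>k\ge k_0$. Pointwise, $|x_j-x_k|\ge|x_k|\,|\sin((j-k)\theta)|$. We integrate over $k^{-1/2}\le\theta\le2k^{-1/2}$ and use $\int_1^2\sin^2(u\xi)\,d\xi\gtrsim\min\{1,u^2\}$ with $u=(j-k)/\sqrt k$. This gives $\|x_j-x_k\|\gtrsim k^{(q-1)/2}$. On the other hand, $\Delta:=\|a_j\|+\|a_k\|\lesssim k^{(q-2)/2}$. For large $k_0$ we thus have $\|x_j-x_k\|>4\Delta$. Hence $y_{j-1}\neq y_{k-1}$, and
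\[
\|By_{j-1}-By_{k-1}\|\le\tfrac\ell2\|x_j-x_k\|+\ell\Delta\le\ell(\|x_j-x_k\|-\Delta)\le\ell\|y_{j-1}-y_{k-1}\| .
\]

By Lemma \ref{ext}, $B$ extends to an $\ell$-Lipschitz operator on the whole space. The operator $N_K+B=N_K+T$ is monotone, and $0\in(N_K+B+C)0$. So Assumption \ref{ass} holds. By \eqref{edef} and \eqref{Bdef},
\[
x_{k-1}-By_{k-1}-Cx_{k-1}=x_k\in K,\qquad k\ge k_0 .
\]
Therefore \eqref{SRFBS}, started from $x_{k_0-2}$ and $x_{k_0-1}$, generates $\{x_k\}_{k\ge k_0}$. By \eqref{mom}, $\|x_k\|\asymp k^{q/2}$.

It remains to bound the residual. Every $\nu\in N_K(x_k)$ satisfies $\ip\nu{v_{k+1}}\le0$, and $(B+C)x_k=e_{k+1}-v_{k+1}-Tv_{k+1}$. Hence
\[
\ip{\nu+(B+C)x_k}{-v_{k+1}}\ge\|v_{k+1}\|^2-\ip{e_{k+1}}{v_{k+1}} .
\]
Consequently $\res(x_k)\ge\|v_{k+1}\|-\|e_{k+1}\|\gtrsim k^{(q-1)/2}$ for $k\ge k_0$, if $k_0$ is large. Shifting the index by $k_0-1$ completes the proof.
\end{proof}

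\begin{remark}\label{cases}
We note four consequences of the construction.
\begin{itemize}
\item[(i)] For $\beta=0$ we have $C=0$, and the algorithm is the projected reflected gradient method. The step size $\gamma=2/(5\mu)$ lies in the classical range and gives $q=1/4$. The iterates then grow like $k^{1/8}$ and the residual is of order $k^{-3/8}$. So neither the convergence theorem of \cite{Mal} nor the dimension-free rate of \cite{CZ} extends to operators that are monotone only on $K$. By Proposition \ref{first}, algorithm \eqref{SFRBS} converges weakly on the same problem.
\item[(ii)] If $\gamma\ge\bar\gamma$, apply the theorem with $(s\mu,s\beta)$ in place of $(\mu,\beta)$, where $0<s<\bar\gamma/\gamma$. This produces every exponent $q\in(0,1)$. Thus unbounded iterates occur for every $\gamma>0$, and for $\gamma\geq\bar\gamma$ no residual bound $O(k^{-p})$ with a fixed $p>0$ holds.
\item[(iii)] The initialization $x_{-1}=x_0$ does not prevent divergence. In the notation of the proof, let $p=x_{k_0-2}$ and $p'=x_{k_0-1}$. Adjoin a vector $o$ orthogonal to the space, and set $Co=0$, $Bo=-p$ and $B(2p-o)=p-p'-Cp$ before extending $B$. Since $B-T$ is bounded on the set in \eqref{Bdef} and $\|T\|\le\ell/2$, the map stays $\ell$-Lipschitz when $\|o\|$ is large. Started from the pair $(o,o)$, the algorithm produces $p$ and $p'$, and then follows the same trajectory.
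\item[(iv)] Let $V$ be the span of the iterates $x_{-1},\dots,x_{n+1}$, with projection $P_V$. The data $K\cap V$, $P_VB$ and $P_VC$ on $V$ generate the same points, and the proof of the residual bound is unchanged for $k\le n$. Hence no bound that is uniform in the dimension improves the exponents of Theorem \ref{upper}, even for finite-dimensional problems.
\end{itemize}
\end{remark}

\subsubsection{Convergence in finite dimension}

The trajectory above keeps moving into new directions. We now show that divergence is impossible when only finitely many directions are available.

\begin{theorem}\label{finite}
Let $\dim\HH=d<\infty$. If Assumption \ref{ass} holds and $0<\gamma<\bar\gamma$, then the iterates of \eqref{SRFBS} converge to a solution of \eqref{ABC}, and $\sum_k\|x_{k+1}-y_k\|<\infty$. If $d\ge2$ and $\gamma\ge\bar\gamma$, convergence can fail, even for linear operators with $B$ monotone.
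\end{theorem}

\begin{proof}
Let $\gamma<\bar\gamma$. We return to the notation of \eqref{incl}--\eqref{En}, and allow hidden constants to depend on $d$. Put
\[
r_n=\max_{1\le k\le n}\max\big\{\|x_k\|,\sqrt{kE_k}\big\},\qquad I_n=\{n+1,\dots,2n\},\qquad \kappa=\frac{1-q}2 .
\]
If $r_1=0$, then $x_k=0$ for all $k\ge1$. So assume $r_1>0$. Lemmas \ref{energy} and \ref{growth} and the Cauchy--Schwarz inequality give, for $l\ge n$,
\begin{equation}\label{block}
r_{2n}\lesssim r_n,\qquad \|v_l\|+\|t_l\|\lesssim\frac{r_n}{\sqrt n}\Big(\frac nl\Big)^\kappa,\qquad \sum_{k\in I_n}\|a_k\|\lesssim\sqrt{nE_n}\le r_n .
\end{equation}
Define positive semidefinite operators
\[
G_nx=r_n^{-2}\sum_{k\in I_n}\ip{v_k}xv_k,\qquad \sigma_n=\tr G_n=r_n^{-2}\sum_{k\in I_n}\|v_k\|^2 .
\]
By \eqref{block}, $\|G_n\|\le\sigma_n\le c_0$ for a constant $c_0>0$.

\emph{Step 1: $G_n$ almost annihilates much later iterates.} We claim that
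\begin{equation}\label{late}
\|G_nx_l\|\lesssim r_l\big(n^{-1/2}+(n/l)^\kappa\big),\qquad l\ge n .
\end{equation}
For $k\in I_n$, \eqref{M0} and \eqref{M1} imply
\[
\max\{\ip{t_k}{x_l},0\}\le\pi_k+\|t_l\|\,\|x_l-x_k\|+\tfrac{\gamma\beta}4\|v_k-v_l\|^2 .
\]
Summing \eqref{P} and using \eqref{block} gives $\sum_{k\in I_n}\pi_k\lesssim r_n^2$. Hence
\[
\sum_{k\in I_n}\max\{\ip{t_k}{x_l},0\}\lesssim r_nr_l\big(1+\sqrt n\,(n/l)^\kappa\big).
\]
Moreover, $\sum_{k\in I_n}\|e_k\|\lesssim r_n$, so the vector $\sum_{k\in I_n}t_k=x_n-x_{2n}+\sum_{k\in I_n}e_k$ has norm $O(r_n)$. Since $|s|=2\max\{s,0\}-s$ and $v_k=e_k-t_k$, the displayed bound also holds for $\sum_{k\in I_n}|\ip{v_k}{x_l}|$. Now \eqref{late} follows from $\|v_k\|\lesssim r_n/\sqrt n$.

\emph{Step 2: $G_n$ does not annihilate the iterates of its own block.} Summation by parts and \eqref{block} give
\begin{align*}
\frac{r_n^2\sigma_n^2}d\le r_n^2\tr G_n^2&=\sum_{k\in I_n}\ip{v_k}{G_n(x_k-x_{k-1})}\\
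&=\ip{v_{2n}}{G_nx_{2n}}-\ip{v_n}{G_nx_n}-\sum_{k\in I_n}\ip{a_k}{G_nx_{k-1}}\\
&\lesssim r_n\max_{n\le m\le2n}\|G_nx_m\| .
\end{align*}
So there is $m(n)\in\{n,\dots,2n\}$ with $\|G_nx_{m(n)}\|\gtrsim\sigma_n^2r_{m(n)}$.

\emph{Step 3: few dyadic blocks have large $\sigma_n$.} For $j\ge0$, put $H_j=G_{2^j}/c_0$ and $w_j=x_{m(2^j)}/r_{m(2^j)}$. These have norm at most one. Steps 1 and 2 give
\[
\|H_iw_i\|\gtrsim\sigma_{2^i}^2,\qquad \|H_iw_j\|\lesssim2^{-i/2}+2^{-\kappa(j-i)}\quad(i<j).
\]
For $0<\varepsilon\le1/2$, let $\mathcal J_\varepsilon=\{j:\sigma_{2^j}\ge\varepsilon\}$. Suppose that $\mathcal J_\varepsilon$ has more than $(d+1)p$ elements, where $p$ is a positive integer. Then it contains $d+1$ indices that are all at least $p$ and differ pairwise by at least $p$. Lemma \ref{rank}, applied to these indices, yields $2^{-\kappa p}\gtrsim\varepsilon^{2(d+1)}$. It follows that $|\mathcal J_\varepsilon|\lesssim\log(1/\varepsilon)$. Therefore
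\begin{equation}\label{sum}
\sum_{j\ge0}\sqrt{\sigma_{2^j}}\le\sqrt{c_0}\,|\mathcal J_{1/2}|+\sum_{m\ge1}2^{-m/2}|\mathcal J_{2^{-m-1}}|<\infty .
\end{equation}

\emph{Step 4: convergence.} Put $\varepsilon_n=\sqrt{\sigma_n}+n^{-1/2}$. By Lemma \ref{energy},
\[
nE_{2n}\le\sum_{k\in I_n}E_k\lesssim r_n^2\sigma_n+\sum_{k\in I_n}\|a_k\|^2\lesssim r_n^2\varepsilon_n^2 .
\]
Hence both $\max_{k\in I_{2n}}\sqrt{kE_k}$ and $\sum_{k\in I_{2n}}\|a_k\|$ are $O(\varepsilon_nr_{2n})$. Also, \eqref{P} implies
\begin{equation}\label{fejer}
\|x_k-x^*\|\le\|x_{k-1}-x^*\|+2\ell\|a_k\| .
\end{equation}
Thus $r_{4n}\le(1+O(\varepsilon_n))r_{2n}$. By \eqref{sum}, $\sum_j\varepsilon_{2^j}<\infty$. So $\{r_n\}$ is bounded, and consequently $\sum_k\|a_k\|<\infty$.

Let $\bar x$ be a cluster point of $\{x_k\}$. Since $\res(x_k)\to0$ and the graph of $A+B+C$ is closed, $\bar x$ is a solution. Inequality \eqref{fejer} holds for every solution, in particular for $\bar x$. Its error terms are summable, so $x_k\to\bar x$.

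Finally, let $\gamma\ge\bar\gamma$, that is, $2\ell\ge h$. On $\mathbb C$ take
\[
\gamma A=(2\ell-h)+i(\ell-h),\qquad \gamma B=-i\ell,\qquad \gamma C=(1-h)(1-i),
\]
and extend by zero if $d>2$. Then Assumption \ref{ass} holds, $B$ is monotone, and substitution shows that $x_k=i^k$ satisfies \eqref{SRFBS}. For $\beta=0$ and $\gamma=\bar\gamma$, this is the example of Shehu \cite{Shehu}.
\end{proof}

\subsubsection{Divergence with momentum}

For a fixed kernel $M$, \cite[Algorithm 3.2]{QGZT} reads
\begin{equation}\label{alg2}
\begin{aligned}
y_k&=2x_k-x_{k-1},\\
x_{k+1}&=(M+A)^{-1}(Mx_k-By_k-Cx_k+\gamma^{-1}u_k),\\
u_{k+1}&=(\gamma M-\Id)x_{k+1}-(\gamma M-\Id)x_k .
\end{aligned}
\end{equation}
It reduces to \eqref{SRFBS} when $M=\Id/\gamma$ and $u_0=0$. The next result shows that Theorems \ref{upper} and \ref{finite} and Remark \ref{strong} can all fail after an arbitrarily small Lipschitz perturbation of this kernel.

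\begin{theorem}\label{momentum}
Let $\gamma,\mu>0$ and $L\in(0,1)$. On $\mathbb R^2$ there are operators $A,B$ and $C=0$ satisfying Assumption \ref{ass}, with $A$ and $A+B$ strongly monotone, and a kernel $M$ with $\gamma M-\Id$ being $L$-Lipschitz, such that \eqref{alg2} has an exponentially growing trajectory.
\end{theorem}

\begin{proof}
By scaling, assume $\gamma=1$ and $\mu=\ell$. For small $\varepsilon>0$ and $k\in\mathbb Z$, put
\[
\lambda=\exp(i\varepsilon^2+\varepsilon^4),\qquad T=\varepsilon^4-i\varepsilon^2,\qquad x_k=\big(1+(-1)^k\varepsilon^3\big)\lambda^k .
\]
We look for operators of the form
\[
M=\Id+\Theta,\qquad B=F-\tfrac\ell2\Id,\qquad A=T-B .
\]
Prescribe $\Theta x_k=-\frac{1+\ell}2\varepsilon^3(-\lambda)^k$ and let $u_k=\Theta x_k-\Theta x_{k-1}$. With $v_k$ and $a_k$ the first and second differences of $x_k$, we have, uniformly in $k$,
\begin{align*}
\lambda^{-k}v_k&=i\varepsilon^2+2(-1)^k\varepsilon^3+O(\varepsilon^4),&
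\lambda^{-k}a_k&=4(-1)^k\varepsilon^3+O(\varepsilon^4),\\
\lambda^{-k}(u_k-u_{k-1})&=-2(1+\ell)(-1)^k\varepsilon^3+O(\varepsilon^4),&
\lambda^{-k}Tx_k&=-i\varepsilon^2+O(\varepsilon^4).
\end{align*}
Hence $f_k:=v_k+u_k-u_{k-1}+Tx_k+\frac\ell2a_k$ satisfies $|f_k|\lesssim\varepsilon^4|\lambda|^k$. Prescribe $Fx_k=0$ and $Fy_{k-1}=-f_k$.

For every integer $m\ge1$ we have $|1-\lambda^{-m}|\ge\varepsilon^2/2$. Indeed, this quantity is at least $\sin(m\varepsilon^2)$ if $m\varepsilon^2\le1$, and at least $1-e^{-\varepsilon^2}$ otherwise. The points $x_k$ and $y_{k-1}$ lie within $O(\varepsilon^3)|\lambda|^k$ of $\lambda^k$. So for small $\varepsilon$ and $j<k$, the sets $\{x_k,y_{k-1}\}$ and $\{x_j,y_{j-1}\}$ are at distance at least $\varepsilon^2|\lambda|^k/4$. Also, $|x_k-y_{k-1}|=|a_k|\ge3\varepsilon^3|\lambda|^k$. Consequently, $\Theta$ and $F$ are well defined and $O(\varepsilon)$-Lipschitz on the prescribed points.

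Choose $\varepsilon$ so that both Lipschitz constants are at most $\min\{L,\ell/2\}$, and extend both maps by Lemma \ref{ext}. Then $B$ is $\ell$-Lipschitz and $-B$ is monotone. Thus $A+B=T$ and $A=T-B$ are continuous and strongly monotone, and $0$ is the unique solution. By the definition of $f_k$,
\[
v_k+u_k-u_{k-1}+Ax_k+By_{k-1}=0 .
\]
This is the step of \eqref{alg2} that produces $x_k$. So the algorithm started from $(x_{-1},x_0,u_0)$ generates $\{x_k\}$, which grows exponentially because $|\lambda|>1$.
\end{proof}

\subsection{Outer reflected forward-backward splitting algorithm}

For $M_k=\Id/\gamma$ and $u_0=0$, \cite[Algorithm 3.3]{QGZT} reduces to \eqref{ORFBS}. This special case already fails, and it does so on linear problems.

\begin{theorem}\label{outer}
Let $\gamma,\mu>0$. On $\mathbb R^2$ there are linear operators $A,B$ and $C=0$ satisfying Assumption \ref{ass}, with $A$ and $A+B$ strongly monotone, such that \eqref{ORFBS} has an exponentially growing trajectory.
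\end{theorem}

\begin{proof}
Let $\ell=\gamma\mu$, $z=\ell e^{3\pi i/4}$ and $\omega=\ell^2/2-i$. For $s>0$, set $\gamma B=z$ and $\gamma A=s\omega-z$. Both $s\omega$ and $s\omega-z$ have positive real part, so the hypotheses hold. For $\lambda\neq0$, the sequence $x_k=\lambda^k$ satisfies \eqref{ORFBS} exactly when
\[
(\lambda-1)(\lambda+z)+\frac{s\omega\lambda}{1-z+s\omega}=0 .
\]
At $s=0$, the root $\lambda=1$ is simple. It therefore continues to a smooth branch $\lambda(s)$ with
\[
\lambda'(0)=-\frac\omega{1-z^2}=\frac{i-\ell^2/2}{1+i\ell^2},\qquad \re\lambda'(0)=\frac{\ell^2}{2(1+\ell^4)}>0 .
\]
Hence $|\lambda(s)|>1$ for small $s>0$.
\end{proof}

\section{Conclusions}

We examined how far the assumption that $B$ is monotone can be relaxed in the three algorithms of \cite{QGZT} with constant step size. For the first, monotonicity of $A+B$ suffices. For the second and third, no step size depending only on $\mu$, $\beta$ and a positive bound on the nonlinearity of the kernel can make it sufficient, even for strongly monotone problems in the plane.

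The semi-reflected algorithm without momentum lies between these cases. For $0<\gamma<2/(4\mu+\beta)$, it converges weakly on every problem satisfying Assumption \ref{ass} if and only if the space is finite dimensional. In infinite dimension, its worst-case growth is of order $k^{q/2}$ and its worst-case residual is of order $k^{-(1-q)/2}$.

\end{document}
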